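# Time to equilibrium in the exchange derivation of the entropy model: the role of the largest city block

Claude

*Autonomous unpublished manuscript*

The paper estimates how long pairwise exchanges of flats take to bring a city to Wilson's entropy model of the correspondence matrix. Suppose that costs are travel times on a road network with links no longer than $h$, and that each district holds at least a fraction $1/M$ of the homes and of the jobs. Suppose also that every cycle of the network is a sum of at most $M$ cycles ("blocks") of length at most $\ell$. Put $K=Me^{\beta h}$ and $\tau=e^{\beta\ell/2}$, where $\beta$ is the cost parameter of the model. With $N\ge(K\tau)^C$ residents, the process mixes from every initial state in time at most $K^C\tau\ln N$, where $C$ is an absolute constant. For planar networks with the best choice of blocks, the factor $\tau$ is exact up to powers of $K$: it is attained whenever costs are symmetric and each district has as many jobs as homes. The method also gives a polynomial bound for quadratic costs when the homes fill a sufficiently fine grid in a cube of fixed dimension.

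## 1. Introduction

This article concerns the time scale on which the entropy model of the correspondence matrix [1] becomes valid. Gasnikov, Gasnikova, Mendel and Chepurchenko [2] derive the model in two ways. In the first, residents exchange flats in pairs and there are no prices. In the second, the "cloud model", residents respond individually to given district potentials. Theorem 1 of [2] asserts that exchanges reach equilibrium in time $c\ln N$, with an unspecified constant $c$ depending on the city and on the initial state. The force of the explanation depends on this constant. The weights $e^{-\beta T_{xy}}$ differ by factors exponential in $\beta$ times the diameter of the city, and a constant of that size would leave the equilibrium of a large city unexplained.

We show that the exponent is set by the largest block, and not by the diameter. For a planar road network and the worst admissible distribution of homes and jobs, the constant in the mixing time is

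$$\exp\big(\tfrac12\beta\cdot\text{perimeter of the largest block}\big),$$

up to powers of $K=Me^{\beta h}$. Here blocks are the cycles of a minimum cycle basis. The reason is that exchanges between neighbouring districts quickly create a rent difference on each link. These differences come from district potentials only if they sum to zero around each block, and a nonzero sum around a lake or a park is removed very slowly.

Section 2 proves an entropy inequality for the kinetic equation, valid arbitrarily far from equilibrium. Section 3 passes to $N$ residents and bounds the relaxation and mixing times. Section 4 gives the matching lower bounds. Section 5 treats quadratic costs on a fine grid, where the process is a pair-swap algorithm for entropic optimal transport.

For a fixed reaction system and $N\to\infty$, Barbour, Brightwell and Luczak [3] relate mixing to the kinetic equation, and entropy methods [4] give exponential convergence of that equation. Neither identifies the dependence on the geometry. The case $\beta=0$ is studied by Simper [5]. Sadr and Gorji [6] prove rates for pair swaps at zero temperature with one-dimensional Monge costs. Conforti, Lacker and Pal [7] prove a related entropy inequality for a diffusion on couplings at large regularization. Slow relaxation of swaps in commuting data is reported numerically in [8]. The idea behind our lower bound is known from random permutations on a torus, where swaps nearly conserve the winding number [9, 10]. The main new point is the converse: under our assumptions nothing is slower, up to powers of $K$, whatever the margins and the initial state.

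We do not optimize the powers of $K$, so the exponent is determined sharply only when $\beta\ell\gg\ln K$. Populations below $(K\tau)^C$ are not treated.

## 2. Estimate based on local prices

Let the city have $n\ge2$ districts, with $L_x$ homes in district $x$, $W_y$ jobs in district $y$, and $N=\sum L_x=\sum W_y$. Put $l=L/N$ and $w=W/N$. A *cell* $c=(x,y)$ is a pair (home, workplace), with cost $T_{xy}$. A *table* is a nonnegative integer matrix $d$ with margins $L,W$.

A *reaction* $\alpha$ moves two residents from cells $(x,y),(x',y')$, where $x\ne x'$ and $y\ne y'$, to cells $(x',y),(x,y')$. It adds to $d$ a matrix $v_\alpha$ with zero margins. Its reverse is $\bar\alpha$. As in [2], with unit intensity, its rate is $r_\alpha(d)=NF_\alpha(d/N)$, where

$$F_\alpha(\rho)=k_\alpha\rho_{xy}\rho_{x'y'},\qquad k_\alpha=\exp\Big(\frac\beta2\big(T_{xy}+T_{x'y'}-T_{x'y}-T_{xy'}\big)\Big).$$

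The corresponding kinetic equation is

$$\dot\rho=\sum_\alpha F_\alpha(\rho)v_\alpha. \tag{1}$$

Wilson's matrix $\rho^*$ minimizes $\sum\rho_{xy}(\ln\rho_{xy}+\beta T_{xy})$ under the margins $l,w$. It has the form

$$\rho^*_{xy}=l_xe^{g_y-\beta T_{xy}-p_x},\qquad p_x=\ln\sum_ye^{g_y-\beta T_{xy}}, \tag{2}$$

and satisfies $F_\alpha(\rho^*)=F_{\bar\alpha}(\rho^*)$.

Let $G$ be a connected graph on the districts with positive edge lengths and path metric $\operatorname{dist}$. We write $x\sim x'$ for adjacency and $|\gamma|$ for the length of a path. Cycles are simple and oriented, and are added as integer circulations. We assume the following.

* **(A1)** Each edge has length at most $h$ and is a shortest path between its ends. For all $x,y$, $|T_{xy}-\operatorname{dist}(x,y)|\le h$.
* **(A2)** $l_x,w_y\ge1/M$ for all $x,y$.
* **(A3)** Every cycle of $G$ is a sum of at most $M$ cycles of length at most $\ell$.

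Put

$$K=Me^{\beta h},\qquad \tau=e^{\beta\ell/2}.$$

We write $a\lesssim b$ if $a\le K^Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\tilde O(b)$ denotes a quantity of modulus $\lesssim b$. Thus $n\lesssim1$ and $\beta|T_{xy}|\lesssim1$. A reaction is *local* if its two homes or its two workplaces are adjacent; then $k_\alpha\asymp1$. A cell is *heavy* if $\rho^*_c\gtrsim1$.

By (2), $|p_x-p_y|\le\beta(\operatorname{dist}(x,y)+2h)$. Hence $\rho^*_{xy}\lesssim\rho^*_{yy}$, and summing over $x$ shows that $(y,y)$ is heavy. It follows that

$$\rho^*_{xy}\asymp e^{-\beta\operatorname{dist}(x,y)+p_y-p_x},\qquad \rho^*_{zy}\gtrsim\rho^*_{xy}\ \text{ for } z \text{ on a geodesic from } x \text{ to } y. \tag{3}$$

In particular, $\ln(1/\rho^*_c)\lesssim1$, and $(x,x')$ is heavy when $x\sim x'$.

Let $I(a|b)=a\ln(a/b)-a+b$, summed over cells when $a,b$ are matrices. We shall use the elementary scalar bounds

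$$(\sqrt a-\sqrt b)^2\le I(a|b)\le C\big(1+\ln_+(a/b)\big)(\sqrt a-\sqrt b)^2. \tag{4}$$

Define

$$H(\rho)=I(\rho|\rho^*),\qquad D(\rho)=\sum_{\alpha\text{ local}}\Big(\sqrt{F_\alpha(\rho)}-\sqrt{F_{\bar\alpha}(\rho)}\Big)^2.$$

**Theorem 1.** *Under (A1)–(A3), every nonnegative matrix $\rho$ with margins $l,w$ satisfies*

$$H(\rho)\lesssim\tau D(\rho). \tag{5}$$

*Consequently, every solution of (1) starting from such a matrix satisfies $H(\rho(t))\le H(\rho(0))\exp(-t/(K^C\tau))$.*

**Proof.** Solutions of (1) are positive for $t>0$, and

$$-\dot H=\tfrac12\sum_\alpha(F_\alpha-F_{\bar\alpha})\ln(F_\alpha/F_{\bar\alpha})\ge2D.$$

So it suffices to prove (5). Put $\delta=\sqrt{D(\rho)}$ and $\varepsilon=\sqrt\tau\,\delta$. Since $H\lesssim1$, we may assume $\varepsilon\le K^{-C_0}$, with the absolute constant $C_0$ as large as we wish. Introduce the unit vectors $a_x$ with coordinates $a_x(y)=\sqrt{\rho_{xy}/l_x}$.

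*Step 1: prices on links.* Let $x\sim x'$ and $\sigma_y=e^{\beta(T_{xy}-T_{x'y})/2}\asymp1$. For the reaction starting from $(x,y),(x',y')$,

$$\sqrt{F_\alpha}-\sqrt{F_{\bar\alpha}}=\sqrt{\frac{l_xl_{x'}}{\sigma_y\sigma_{y'}}}\,\big[\sigma_ya_x(y)a_{x'}(y')-\sigma_{y'}a_x(y')a_{x'}(y)\big].$$

Thus all $2\times2$ minors formed from the nonnegative vectors $(\sigma_ya_x(y))_y$ and $a_{x'}$ are $\tilde O(\delta)$. By Lagrange's identity, so is the angle between these vectors.

For one orientation of each edge, let $e^{\omega(x,x')}$ be the Euclidean norm of $(\sigma_ya_x(y))_y$, and put $\omega(x',x)=-\omega(x,x')$. Then $e^{\omega(x,x')}\asymp1$, and for both orientations and all $y$,

$$a_{x'}(y)=m_y(x,x')a_x(y)+\tilde O(\delta),\qquad m_y(x,x')=e^{\beta(T_{xy}-T_{x'y})/2-\omega(x,x')}. \tag{6}$$

Write $\omega(\gamma)$ for the sum of $\omega$ along a walk $\gamma$.

*Step 2: errors do not grow along geodesics.* We first show that every simple path $\gamma=(x_0,\dots,x_k)$ satisfies

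$$e^{-\omega(\gamma)}\lesssim e^{\beta|\gamma|/2}. \tag{7}$$

Let $\gamma_j=(x_0,\dots,x_j)$ and $S_j=-\omega(\gamma_j)-\beta|\gamma_j|/2$. Deleting the part of $\gamma$ before a minimum of $S_j$ can only increase the final value, so we may assume that all $S_j\ge0$. Choose $y$ with $a_{x_0}(y)\ge n^{-1/2}$. The product $\Pi_j$ of the first $j$ multipliers in (6) is at least $e^{S_j-\beta h}\gtrsim1$. Hence

$$\frac{a_{x_k}(y)}{\Pi_k}=a_{x_0}(y)+\sum_{j=1}^k\frac{\tilde O(\delta)}{\Pi_j}\ge\frac1{2\sqrt n}.$$

Since $a_{x_k}(y)\le1$, we get $e^{S_k}\le2\sqrt n\,e^{\beta h}$, which is (7).

Now let $\gamma$ be any geodesic from $y$ to $x$. By (7) and (A1), the product of the multipliers $m_y$ over any segment of $\gamma$ is $\lesssim1$. Iterating (6) gives

$$a_x(y)=B_ye^{-\beta T_{xy}/2-\omega(\gamma)}+\tilde O(\delta),\qquad B_y=a_y(y)e^{\beta T_{yy}/2}. \tag{8}$$

The exponential multiplying $B_y$ is $\lesssim1$, and some $x$ has $a_x(y)^2\ge w_y$. Therefore $B_y\asymp1$.

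*Step 3: prices around a block.* A *basic loop* consists of a geodesic $\gamma$ from a vertex $o$ to $x$, an edge $(x,x')$, and the reverse of a geodesic $\gamma'$ from $o$ to $x'$, where $|\gamma|,|\gamma'|\le\ell/2$. A cycle of length at most $\ell$ is a sum of at most $n$ basic loops: join one of its vertices to all the others by geodesics (cf. [11]). We claim that

$$\Theta:=\omega(\gamma)+\omega(x,x')-\omega(\gamma')=\tilde O(\varepsilon).$$

Suppose first that $\omega(\gamma)\le0$. Substituting (8) into (6), with workplace $o$, gives

$$B_o\,e^{-\beta T_{x'o}/2-\omega(\gamma)-\omega(x,x')}\,|e^\Theta-1|\lesssim\delta.$$

The coefficient on the left is $\gtrsim e^{-\beta\ell/4}=\tau^{-1/2}$, and the claim follows.

Suppose now that $\omega(\gamma)>0$, so $o\ne x$. The reaction $(o,x),(x,x')\to(x,x),(o,x')$ is local because its workplaces are adjacent. Hence

$$|k_\alpha a_o(x)a_x(x')-a_x(x)a_o(x')|\lesssim\delta.$$

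Substitute (8) along the reverses of $\gamma$, $\gamma'$ and $(x,x')$. This gives

$$B_xB_{x'}\,e^{-\beta(T_{xx}+T_{ox'})/2+\omega(\gamma)+\omega(x,x')}\,|1-e^{-\Theta}|\lesssim\delta.$$

Again the coefficient is $\gtrsim\tau^{-1/2}$, and the claim follows.

*Step 4: district potentials.* By (A3), the sum of $\omega$ over every cycle is $\tilde O(\varepsilon)$. Integrating $\omega$ along a spanning tree gives a function $u$ such that $\omega(\gamma)=u(x)-u(y)+\tilde O(\varepsilon)$ for every simple path from $y$ to $x$. By (8),

$$\sqrt{\rho_{xy}}=\sqrt{\hat\rho_{xy}}+\tilde O(\varepsilon),\qquad \hat\rho_{xy}=l_xB_y^2e^{-\beta T_{xy}-2u(x)+2u(y)}.$$

Since $|\ln\hat\rho_{xy}|\lesssim1$, inequality (4) yields $I(\rho|\hat\rho)\lesssim\varepsilon^2$.

Finally, $\ln(\rho^*_{xy}/\hat\rho_{xy})$ is a function of $x$ plus a function of $y$, and $\rho,\rho^*$ have the same margins. This gives the Pythagorean identity $I(\rho|\hat\rho)=H(\rho)+I(\rho^*|\hat\rho)$ of [12]. Hence $H(\rho)\lesssim\varepsilon^2=\tau D(\rho)$. ●

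**Remark 1.** At equilibrium, $2\omega(x,x')=p_{x'}-p_x$. The proof thus recovers, from the exchanges alone, the potentials that the cloud model of [2] takes as input.

## 3. Estimate based on births and deaths of trips

Return to $N$ residents. Put $\lambda=N\rho^*$ and

$$P(z)=\prod_ce^{-\lambda_c}\frac{\lambda_c^{z_c}}{z_c!},\qquad U(z)=\sum_c\big(\sqrt{z_c}-\sqrt{\lambda_c}\big)^2.$$

The exchange process is reversible with respect to $\pi=P/Z$, where $Z$ is the $P$-measure of the set of tables. By Stirling's bounds and (4), every nonnegative integer matrix $z$ with total at most $N$ satisfies

$$U(z)\le-\ln P(z)\lesssim U(z)+\ln N. \tag{9}$$

Let $t_{\rm rel}$ be the inverse spectral gap. Let $t_{\rm mix}$ be the first time at which the law of $d(t)$ is within $1/4$ of $\pi$ in total variation for every $d(0)$.

**Theorem 2.** *There is an absolute constant $C$ such that, under (A1)–(A3) and for $N\ge(K\tau)^C$,*

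$$t_{\rm rel}\lesssim\tau,\qquad t_{\rm mix}\lesssim\tau\ln N.$$

The condition on $N$ allows most cells to be empty at equilibrium, so a Gaussian approximation in all cells is not available. We need two lemmas.

Regard cells as edges of the complete bipartite graph on homes and workplaces. For a spanning tree $\mathcal T$ of this graph and a cell $e\notin\mathcal T$, let $v_e$ be the matrix with zero margins that is supported on $\mathcal T\cup\{e\}$ and equals $1$ at $e$. Its entries are $0,\pm1$.

Call a local reaction *active* if $F_\alpha(\rho^*)\gtrsim1/\tau$. All four cells of an active reaction have $\rho^*_c\gtrsim1/\tau$.

**Lemma 1.** *There is a spanning tree $\mathcal T$ of heavy cells such that each $-v_e$ is a sum of $\lesssim1$ vectors of local reactions, arranged in two stages. The first stage, possibly empty, consists of reactions*

$$c_i+\text{a heavy cell}\ \longrightarrow\ c_{i+1}+\text{a heavy cell},\qquad 0\le i<m,$$

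*where $c_0=e$, $c_m$ is heavy, and $\rho^*_{c_i}\gtrsim\rho^*_e$. The second stage consists of active reactions.*

**Proof.** Let $1_{ab}$ be a matrix unit and put $s(a,b)=1_{ab}-1_{bb}$. The matrix

$$s(a,b)+s(b,c)-s(a,c) \tag{10}$$

is either zero or the vector of the reaction $(a,c),(b,b)\to(b,c),(a,b)$. If $a\sim b$ or $b\sim c$, this reaction is local and has $F_\alpha(\rho^*)\asymp\rho^*_{ac}$.

Write $\equiv$ for equality up to a sum of $\lesssim1$ vectors of active reactions, and $s(\gamma)$ for the sum of $s$ over the edges of a walk. Taking $c=a$ gives $s(a,b)\equiv-s(b,a)$ on edges. If $\rho^*_{ac}\gtrsim1/\tau$ and $\gamma$ is a geodesic from $a$ to $c$, then removing its first edges one at a time and using (3) gives $s(a,c)\equiv s(\gamma)$.

Consider a basic loop. If $p_x\le p_o$, then $\rho^*_{xo},\rho^*_{x'o}\gtrsim1/\tau$ by (3), and $s(x,o)\equiv s(x,x')+s(x',o)$. Otherwise $\rho^*_{ox},\rho^*_{ox'}\gtrsim1/\tau$, and $s(o,x')\equiv s(o,x)+s(x,x')$. In both cases the sum of $s$ around the loop is $\equiv0$. By (A3), the same holds for every closed walk with at most $2n$ edges.

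Take a rooted spanning tree of $G$. Let $\mathcal T$ consist of the diagonal cells and the cells $(z,\text{parent of }z)$. For $e=(x,y)\notin\mathcal T$ we have $v_e=s(x,y)-s'$, where $s'$ is the signed sum of the matrices $s(z,\text{parent of }z)$ along the tree path from $x$ to $y$.

Choose a geodesic $\gamma=(x_0,\dots,x_{m+1})$ from $x$ to $y$. For the first stage take (10) with $(a,b,c)=(x_i,x_{i+1},y)$, $0\le i<m$, so that $c_i=(x_i,y)$. The required properties follow from (3). These vectors sum to $s(\gamma)-s(x,y)$. What remains of $-v_e$ is $s'-s(\gamma)\equiv0$. ●

**Lemma 2.** *Let jumps by $v$ and $-v$ have rates $r$ and $\bar r$ and be reversible for a measure $\mu$. Suppose that a jump by $v$ increases $\bar r$ by at most $\kappa$, and a jump by $-v$ increases $r$ by at most $\kappa$. Then every finitely supported $f$ satisfies*

$$\mu\big[f^2(\sqrt r-\sqrt{\bar r})^2\big]\le2\mu\big[r\,(f(\cdot+v)-f)^2\big]+6\kappa\,\mu[f^2].$$

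**Proof.** With $\psi=f\sqrt\mu$, reversibility gives

$$\begin{aligned}\mu\big[r(f(\cdot+v)-f)^2\big]&=\sum\psi^2(r+\bar r)-2\sum_z\sqrt{r(z)\bar r(z+v)}\,\psi(z)\psi(z+v)\\&\ge\sum\psi^2\Big[r+\bar r-\sqrt{r(\bar r+\kappa)}-\sqrt{\bar r(r+\kappa)}\Big].\end{aligned}$$

Put $\Delta=|\sqrt r-\sqrt{\bar r}|$. Each of the last two roots is at most $\sqrt{r\bar r}+\Delta\sqrt\kappa+\kappa/2$. The bracket is therefore at least $\Delta^2/2-3\kappa$. ●

**Proof of Theorem 2.** We follow the general scheme of confinement plus a local inequality [13]. Let

$$\mathcal E(f)=\tfrac12\sum_{\alpha\text{ local}}\pi\big[r_\alpha(f(\cdot+v_\alpha)-f)^2\big].$$

This is at most the full Dirichlet form. Put $R=N^{1/10}$, and let $\Omega_j$ be the set of tables with $\sqrt U\le jR$. Below, $o(1)$ denotes a quantity bounded by $(K\tau)^{C'}N^{-c}$ with absolute $C',c>0$. The hypothesis on $N$ makes all such quantities small.

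We use the following observation repeatedly. Let $z\ge0$ be an integer matrix with $\sqrt{U(z)}\le4R$. Let $\zeta$ be an integer matrix with $\|\zeta\|_1\lesssim1$, supported on cells with $\rho^*_c\gtrsim1/\tau$. In such cells the counts of $z$ and $z+\zeta$ are $(1+o(1))\lambda_c$. Hence

$$z+\zeta\ge0,\qquad P(z+\zeta)=(1+o(1))P(z). \tag{11}$$

*Step 1: confinement.* Lemma 2 applies to each local reaction with $\kappa\lesssim1$. By (4) and (5), $U(d)\lesssim\tau ND(d/N)$. Therefore

$$\pi[f^2U]\lesssim\tau\big(\mathcal E(f)+\pi[f^2]\big). \tag{12}$$

In particular, $\pi(\Omega_1)=1-o(1)$.

*Step 2: comparison.* Let $g$ vanish outside $\Omega_2$, and put

$$\mathcal B(g)=\sum_{e\notin\mathcal T}\sum_d\pi(d)\,d_e\,\big(g(d)-g(d-v_e)\big)^2.$$

Only $d\in\Omega_3$ contribute. Given such a $d$ with $d_e\ge1$, put $z=d-1_e$, so that $P(d)d_e=\lambda_eP(z)$. Join $d$ to $d-v_e$ by the reactions of Lemma 1.

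In the first stage the states are $z+\zeta+1_{c_i}$, with $\zeta$ as in (11). The $P$-weight of such a state times its count in $c_i$ equals $\lambda_{c_i}P(z+\zeta)$. The partner cell has count $\gtrsim N$. So weight times rate is $\gtrsim\lambda_eP(z)$. In the second stage the states are $z+\zeta$, and weight times rate is $\gtrsim P(z)N/\tau\ge\lambda_eP(z)/\tau$.

Each path has $\lesssim1$ steps. Each transition is used $\lesssim1$ times, since together with $e$ and its position on the path it determines $d$. Cauchy–Schwarz along the paths, as in [14], gives

$$\mathcal B(g)\lesssim\tau\,\mathcal E(g). \tag{13}$$

*Step 3: an auxiliary process.* A table is determined by its free coordinates $z=(d_e)_{e\notin\mathcal T}$. For $t\in\mathcal T$, the deviation $d_t-\lambda_t$ equals $\xi_t(z)=\sum_ev_e(t)(z_e-\lambda_e)$. On all nonnegative integer vectors $z$ define

$$\mu(z)\propto e^{-\Phi(z)}\prod_e\frac{\lambda_e^{z_e}}{z_e!},\qquad \Phi=\sum_{t\in\mathcal T}\phi_t(\xi_t),\qquad \phi_t(\xi)=\frac{\lambda_t}{4n^2}\ln\cosh\frac{2n\xi}{\lambda_t}.$$

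Tree cells are heavy, so $|\phi_t'|\le1/(2n)$, $0\le\phi_t''\lesssim N^{-1}$ and $|\phi_t'''|\lesssim N^{-2}$. On $\Omega_3$ we have $|\xi_t|\lesssim R\sqrt N$, and hence $\phi_t(\xi_t)=\xi_t^2/(2\lambda_t)+o(1)$. By Stirling's formula, minus the logarithm of the Poisson weight of $d_t$ has the same expansion, up to a constant. We may thus normalize the finite measure $\mu$ so that $\mu=(1+o(1))\pi$ on $\Omega_3$.

Write $\nabla_ef=f(\cdot+1_e)-f$. The measure $\mu$ is reversible for the generator $\mathcal A$ with death rates $z_e$ and birth rates $b_e=\lambda_e\exp(-\nabla_e\Phi)\le3\lambda_e$. We estimate its gap by the Bochner method of [15]. Direct calculation gives

$$\nabla_e\mathcal Af=\mathcal A_e\nabla_ef-\nabla_ef+\sum_{e'}(\nabla_eb_{e'})\nabla_{e'}f,$$

where $\mathcal A_e$ has the same death rates and birth rates $b_{e'}(\cdot+1_e)$. The generator $\mathcal A_e$ is reversible for $\mu b_e$, hence nonpositive. Multiply by $-\mu b_e\nabla_ef$ and sum. For finitely supported $f$ this yields

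$$\mu[(\mathcal Af)^2]\ge\sum_e\mu[b_e(\nabla_ef)^2]+\sum_{e,e'}\mu\Big[b_eb_{e'}\big(1-\exp(-\nabla_e\nabla_{e'}\Phi)\big)\nabla_ef\,\nabla_{e'}f\Big].$$

Here $1-\exp(-\nabla_e\nabla_{e'}\Phi)=\partial_e\partial_{e'}\Phi+\tilde O(N^{-2})$. The Hessian of $\Phi$ is positive semidefinite, and $\sum b_e\le3N$. By Cauchy–Schwarz, the right side is at least $\frac12\sum_e\mu[b_e(\nabla_ef)^2]$.

Finitely supported functions form a core. Indeed, after conjugation by $\sqrt\mu$, the operator $-\mathcal A$ is multiplication by $\sum z_e$ plus terms of order at most $(1+\sum z_e)^{1/2}$. So $\mathcal A$ has spectral gap at least $1/2$.

Apply this to $g$, whose $\mu$-mean $\bar g$ satisfies $\bar g^2\le2\pi[g^2]$. Splitting $\pi[(g-\bar g)^2]$ over $\Omega_3$ and its complement, we obtain

$$\operatorname{Var}_\pi g\le4\mathcal B(g)+o(1)\,\pi[g^2]. \tag{14}$$

Next put $\eta_c=\sqrt{d_c}-\sqrt{\lambda_c}$, $q_e=\sqrt{z_e}-\sqrt{b_e}$ and $S_{te}=v_e(t)\sqrt{\lambda_e/\lambda_t}=\tilde O(1)$. Use $d_c-\lambda_c=2\sqrt{\lambda_c}\,\eta_c+\eta_c^2$ in the definitions of $\xi_t$ and $b_e$. On $\Omega_2$ this gives, with errors $\tilde O(R^2/\sqrt N)$,

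$$\eta_{\mathcal T}=S\eta_{\rm free}+o(1),\qquad q=\eta_{\rm free}+S^\top\eta_{\mathcal T}+o(1).$$

Thus $q=(\mathrm{Id}+S^\top S)\eta_{\rm free}+o(1)$, and so $U\lesssim|q|^2+1$ on $\Omega_2$. Lemma 2 applies to each birth and death with $\kappa\lesssim1$. Therefore

$$\pi[g^2U]\lesssim\mathcal B(g)+\pi[g^2]. \tag{15}$$

*Step 4: localization.* We use the IMS formula [16]. Let $\vartheta$ equal $0$ on $[0,1]$, equal a right angle on $[2,\infty)$, and be linear in between. Put $\chi_1=\cos\vartheta(\sqrt U/R)$ and $\chi_2=\sin\vartheta(\sqrt U/R)$. For a transition $d\to d'$, with $\Delta$ denoting the increment,

$$\sum_i\big(\Delta(\chi_if)\big)^2=(\Delta f)^2+f(d)f(d')\sum_i(\Delta\chi_i)^2.$$

The last sum vanishes unless $d,d'\in\Omega_3$. Number the source cells $1,2$ and the target cells $3,4$, and put $\hat d_j=\max(d_j,d'_j)\ge1$. Then

$$\sum_i(\Delta\chi_i)^2\le\frac3{R^2}\sum_{j=1}^4\frac1{\hat d_j},\qquad \pi(d)r_\alpha(d)=\sqrt{\pi(d)\pi(d')}\,\frac{\sqrt{\hat d_1\hat d_2\hat d_3\hat d_4}}N.$$

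For a local reaction, $\lambda_3\lambda_4\asymp\lambda_1\lambda_2\le N\lambda_1$. On $\Omega_3$ this implies

$$\sqrt{\hat d_3\hat d_4/N}\lesssim\sqrt{\lambda_1}+R\lesssim R\sqrt{\hat d_1}.$$

So $\sqrt{\hat d_1\hat d_2\hat d_3\hat d_4}/N\lesssim R\hat d_1$, and likewise for the other three cells. Summing over transitions gives

$$\mathcal E(\chi_1f)+\mathcal E(\chi_2f)\le\mathcal E(f)+\tilde O(1/R)\,\pi[f^2]. \tag{16}$$

*Step 5: conclusion.* Let $\pi[f]=0$, $\pi[f^2]=1$ and $\mathcal E(f)\le1$. By (12), $\pi[(f-\chi_1f)^2]=o(1)$, so $\operatorname{Var}_\pi(\chi_1f)=1-o(1)$. Then (13), (14) and (16) give $\mathcal E(f)\gtrsim1/\tau$. Hence $t_{\rm rel}\lesssim\tau$.

Now take any $f$ with $\pi[f^2]=1$. On the support of $\chi_2f$ we have $U\ge R^2$, so the last term in (12) can be absorbed, and $\pi[(\chi_2f)^2U]\lesssim\tau\mathcal E(\chi_2f)$. Together with (13), (15) and (16), this gives

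$$\pi[f^2U]\lesssim\tau\mathcal E(f)+1. \tag{17}$$

Since $f^2\le1/\pi\le1/P$, inequality (9) yields

$$\pi[f^2\ln f^2]\lesssim\tau\mathcal E(f)+\ln N.$$

Let $f_t^2$ be the density of the law of $d(t)$ with respect to $\pi$. Its entropy is initially $\lesssim N$ and has derivative at most $-4\mathcal E(f_t)$. After time $\lesssim\tau\ln N$ it is therefore at most some $B\lesssim\ln N$.

At that time the event $\{\ln f_t^2>8(B+1)\}$ has probability at most $1/8$. Conditioned on its complement, the law has density at most $2e^{8(B+1)}$. By $L^2$ contraction, this conditioned law comes within $1/8$ of $\pi$ after a further time $O((B+1)t_{\rm rel})$. This last argument is as in [17]. ●

## 4. Lower estimate based on circulation

Suppose $G$ has a cycle. Let $\ell_*$ be the least number such that the cycles of length at most $\ell_*$ span the real space of circulations. Equivalently, $\ell_*$ is the length of the longest cycle in a minimum cycle basis. Put $\tau_*=e^{\beta\ell_*/2}$.

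**Theorem 3.** *Let (A1)–(A3) hold, let $T$ be symmetric, and let $L=W$. Then:*

*(a) the linearization of (1) at $\rho^*$ has an eigenvalue $-\Lambda$ with $0<\Lambda\lesssim1/\tau_*$;*

*(b) $t_{\rm rel}\gtrsim\tau_*$ whenever $N\ge(K\tau)^C$;*

*(c) if $G,T,\beta,l$ are fixed and $N\to\infty$, then $\liminf t_{\rm mix}/\ln N\gtrsim\tau_*$.*

**Proof.** By uniqueness, $\rho^*$ is symmetric. So (3) gives $\rho^*_{xy}=\sqrt{\rho^*_{xy}\rho^*_{yx}}\asymp e^{-\beta\operatorname{dist}(x,y)}$. For any reaction, local or not, $F_\alpha(\rho^*)$ is the square root of the product of $\rho^*$ over its four cells. Hence

$$F_\alpha(\rho^*)\lesssim e^{-\beta\operatorname{per}(\alpha)/2},$$

where $\operatorname{per}(\alpha)$ is the sum of the four home–work distances.

Choose an antisymmetric function $\omega$ on edges whose sum vanishes on all cycles shorter than $\ell_*$, but not on all cycles. After subtracting a gradient and rescaling, it vanishes on the spanning tree of $G$ used in Lemma 1, and $\max|\omega|=1$. Fix geodesics $\gamma_{xy}$ from $x$ to $y$, taking the edge itself when $x\sim y$. Define the circulation of a table by

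$$J(d)=\sum_{x,y}\omega(\gamma_{xy})\,d_{xy}.$$

The number $J(v_\alpha)$ is the sum of $\omega$ over a closed walk of length $\operatorname{per}(\alpha)$. It is at most $4n$ in modulus, and it vanishes if $\operatorname{per}(\alpha)<\ell_*$. Therefore

$$\sum_\alpha F_\alpha(\rho^*)J(v_\alpha)^2\lesssim1/\tau_*. \tag{18}$$

On the other hand, an edge with $|\omega|=1$ defines a cell $e\notin\mathcal T$ such that $|J(v_e)|=1$ and $v_e$ is supported on heavy cells.

(a) Give the matrices with zero margins the inner product $\langle\xi,\xi'\rangle=\sum\xi_c\xi'_c/\rho^*_c$. The linearization of (1) is

$$\xi\mapsto-\tfrac12\sum_\alpha F_\alpha(\rho^*)\langle v_\alpha,\xi\rangle v_\alpha,$$

which is symmetric and negative definite. The vector representing $J$ has norm at least $1/\|v_e\|\gtrsim1$. Its Rayleigh quotient and (18) prove (a).

(b) We have $\pi[r_\alpha]=NF_\alpha(\rho^*)Z'/Z$. Here $Z'$ is the $P$-measure of the matrices whose margins are $L,W$ less the two reacting residents. The missing margins can be restored by adding a fixed integer matrix $\zeta$ supported on $\mathcal T$, with $\|\zeta\|_1\le4n$. By (11) and (9),

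$$Z'\le2Z+(N+1)^{n^2}e^{-R^2}.$$

By (17), $\pi[U]\lesssim1$. Hence some table has $U\lesssim1$, and $-\ln Z\lesssim\ln N$ by (9). Thus $Z'\le3Z$, and by (18) the full Dirichlet form of $J$ is $\lesssim N/\tau_*$.

There is a set $\Gamma$ with $\pi(\Gamma)\ge1/2$ on which $U\lesssim1$. Starting in $\Gamma$, each of the first $\sqrt N$ successive additions of $v_e$ changes $\ln P$ by $\tilde O(N^{-1/2})$. So for some integer $j\gtrsim\sqrt N$ we have $\pi(d+jv_e)\ge\pi(d)/2$ on $\Gamma$. With $\bar J=\pi[J]$,

$$3\operatorname{Var}_\pi J\ge\sum_{d\in\Gamma}\pi(d)\Big[(J(d)-\bar J)^2+(J(d+jv_e)-\bar J)^2\Big]\ge\frac{j^2}4\gtrsim N.$$

This proves (b).

(c) In this part constants may depend on the city. Let $\xi$ be a unit eigenvector from (a), and put $Y(d)=\langle\xi,d-\lambda\rangle$. The rates are quadratic and $\|d-\lambda\|_2^2\le4NU$, so $Y$ has drift $-\Lambda Y+O(U)$. Its jumps are $O(1)$ and have total rate $O(N)$.

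Start from a table $d(0)=\lambda+N^{0.55}\xi+O(1)$, obtained by rounding the free coordinates. By (9), $P(d(0))\ge\exp(-O(N^{0.1}))$. At every time, an event $E$ has probability at most $\pi(E)/\pi(d(0))$. Applying this to $E=\{U>N^{0.2}\}$ and using (9) gives $\mathbb E\,U(d(t))=O(N^{0.2})$ uniformly in $t$. Variation of constants now yields

$$\mathbb E\,\big|Y(d(t))-e^{-\Lambda t}Y(d(0))\big|=O(\sqrt N).$$

At $t=\ln N/(25\Lambda)$ the main term has order $N^{0.51}$, whereas $\pi[|Y|]=O(\sqrt N)$. So the total variation distance at that time tends to $1$. ●

**Corollary.** *Let $G$ be planar and have a cycle, and let (A1)–(A2) hold. For $N\ge(K\tau_*)^C$ we have $t_{\rm rel}\lesssim\tau_*$ and $t_{\rm mix}\lesssim\tau_*\ln N$. If also $T$ is symmetric and $L=W$, then*

$$t_{\rm rel}\asymp e^{\beta\ell_*/2}.$$

*In that case, for fixed $G,T,\beta,l$ and all sufficiently large $N$, also $t_{\rm mix}\asymp e^{\beta\ell_*/2}\ln N$.*

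**Proof.** After doubling $M$, it suffices to write each cycle as a sum of at most $2n$ cycles of length at most $\ell_*$. This follows from the known structure of planar minimum cycle bases [18], which we recall.

Perturb the lengths so that geodesics are unique and strict inequalities between cycle lengths are preserved. Take a basis of cycles of minimum total length. By the greedy property, its members have original length at most $\ell_*$. Each member contains the geodesic between any two of its vertices, since otherwise it is a sum of shorter cycles, one of which could replace it. Two members therefore meet in a path or not at all, so their interiors are nested or disjoint.

View the members as sets of bounded faces. By independence, each contains a face lying in no smaller member. There are as many members as bounded faces, at most $2n$, so each contains exactly one such face. Each face thus equals one member minus the maximal members properly inside it. Summing over the faces inside a given cycle expresses that cycle with coefficients $0,\pm1$. ●

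**Remark 2.** Take a square street grid with unit links, $T=\operatorname{dist}$, fixed $\beta$ and uniform margins. It mixes in time $n^{O(1)}\ln N$ once $N\ge n^{O(1)}$. A square lake of side $s$ changes the relaxation time, for large $N$, to $n^{\pm O(1)}e^{2\beta s}$. One bridge across its middle reduces this to $n^{\pm O(1)}e^{3\beta s/2}$. In the cloud model, given the correct potentials, residents are resampled independently at unit rate and mix in time $O(\ln N)$ on any network. So the two derivations in [2] lead to the same matrix, but their time scales can differ exponentially.

**Remark 3.** The results persist if $k_\alpha$ is multiplied by $\theta_\alpha=\theta_{\bar\alpha}\in[0,1]$, with $\theta_\alpha\gtrsim1$ on local reactions. Indeed, the upper estimates use only local reactions, and the lower estimates use only upper bounds on the fluxes. This covers the Metropolis rule and the process in which only local exchanges are allowed.

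## 5. Estimate based on convexity

For quadratic costs in dimension at least two, a plan that no exchange improves need not be optimal. Nevertheless, at positive temperature the argument above applies, with convexity in place of the triangle inequality.

**Theorem 4.** *Let the homes be the $n=(m+1)^\nu$ points of the grid of mesh $1/m$ in $[0,1]^\nu$, and let the workplaces be any $n$ points of this cube. Let $T_{xy}=|x-y|^2/2$ and $1\le\beta\le m^{1/3}$, and assume (A2). Call a reaction local if its homes are within distance $(1+\sqrt\nu)/\beta$. Then the conclusions of Theorems 1 and 2 hold with $K=M$, $\tau=1$ and constants depending only on $\nu$. In particular, $t_{\rm mix}\le M^C\ln N$ for $N\ge M^C$.*

For uniform margins and $m=\lceil\beta^3\rceil$, both the constant and the required population are polynomial in $\beta$.

**Proof.** Write $x\sim x'$ for distinct homes within the stated distance. Every circulation with $\lesssim1$ edges in this graph is a sum of $\lesssim1$ triangles. To see this, replace each edge by a monotone lattice path, using a fan of triangles. Then sort the steps of each closed walk by coordinate, using unit squares.

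*Inequality (5).* Step 1 of Theorem 1 is unchanged. Apply (6) around a triangle through $x$, with $a_x(y)\ge n^{-1/2}$. This shows that the sum of $\omega$ around the triangle is $\tilde O(\delta)$. We may therefore replace $\omega(x,x')$ in (6) by $u(x')-u(x)$ for some function $u$. With $\Psi_y(x)=\beta T_{xy}+2u(x)$, we get

$$a_{x'}(y)=e^{(\Psi_y(x)-\Psi_y(x'))/2}a_x(y)+\tilde O(\delta),\qquad x\sim x'. \tag{19}$$

Square, sum over workplaces and apply Jensen's inequality. With $\bar y(x)=\sum_ya_x(y)^2y$, the result is that for every $y$,

$$\Psi_y(x')-\Psi_y(x)\ge\beta\,(x'-x)\cdot(\bar y(x)-y)-\tilde O(\delta). \tag{20}$$

Let $x_0$ minimize $\Psi_y$. Divide the segment from $x_0$ to any home $x$ into $\lceil\beta\sqrt\nu\rceil$ equal parts, and round the division points to grid points $x_i$. Consecutive points are equal or adjacent. By (20) at $x_i$,

$$\Psi_y(x_{i+1})+\Psi_y(x_{i-1})-2\Psi_y(x_i)\ge-\frac{2\nu\beta}m-\tilde O(\delta)\ge-\frac{3\nu}{\beta^2}.$$

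So $\Psi_y(x_i)$ differs by $O(1)$ from a convex sequence. Its minimum is at $i=0$, hence $\Psi_y(x_i)\le\Psi_y(x_j)+O(1)$ for $i\le j$. The errors in (19) are therefore amplified by at most $O(1)$ along the path, and

$$a_x(y)=a_{x_0}(y)\,e^{(\Psi_y(x_0)-\Psi_y(x))/2}+\tilde O(\delta).$$

As before, $a_{x_0}(y)\gtrsim1$. The end of Step 4 of Theorem 1 now gives (5).

*Lemma 1.* By (2), $\ln(\rho^*_{xy}/l_x)$ extends to a concave, $O(\beta)$-Lipschitz function of $x$. Let $x_y$ maximize it on the grid. The cell $(x_y,y)$ is heavy, and $\rho^*_{zy}\gtrsim\rho^*_{xy}$ along the rounded segment from $x$ to $x_y$.

Choose $j(x)$ with $\rho^*_{x,j(x)}\ge l_x/n$. The cells $(x_y,y)$, $(x,j(x))$ and $(x',j(x))$ with $x'\sim x$ are heavy and form a connected spanning graph. Take $\mathcal T$ inside it.

Put $s(x,x')=1_{x,j(x)}-1_{x',j(x)}$. The matrix $1_{x'y}-1_{xy}+s(x,x')$ is zero if $y=j(x)$. Otherwise it is the vector of a local reaction with $F_\alpha(\rho^*)\asymp\rho^*_{xy}$. These reactions, taken along the rounded segment until $x=x_y$ or $y=j(x)$, form the first stage.

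For a heavy cell $(x,y)$ they give $1_{xy}-1_{x'y}\equiv s(x,x')$. Using a single workplace, we see that $s$ sums to $\equiv0$ around each triangle and along each edge traversed both ways. Also $1_{xy}\equiv1_{x_yy}+s(\text{path})$ for every heavy cell.

The remainder after the first stage is supported on heavy cells and has zero margins. Substitute the last relation into it. The terms $1_{x_yy}$ cancel because the column sums vanish, and the paths form a circulation because the row sums vanish. Hence the remainder is $\equiv0$, and Lemma 1 holds.

The proof of Theorem 2 used only (5), Lemmas 1 and 2, the bounds $n\lesssim1$ and $\ln(1/\rho^*_c)\lesssim1$, and $k_\alpha\asymp1$ on local reactions. All of these hold here. ●

## LIST OF CITED LITERATURE

1. *Wilson A.G.* Entropy in urban and regional modelling. London: Pion, 1970.
2. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary derivations of the entropy model for calculating the correspondence matrix // arXiv preprint, August 2015 (in Russian).
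3. *Barbour A.D., Brightwell G., Luczak M.* Convergence to equilibrium for density dependent Markov jump processes // arXiv:2505.12926.
4. *Desvillettes L., Fellner K., Tang B.Q.* Trend to equilibrium for reaction-diffusion systems arising from complex balanced chemical reaction networks // SIAM J. Math. Anal. 2017. V. 49.
5. *Simper M.* Random transpositions on contingency tables // arXiv:2208.10700.
6. *Sadr M., Gorji H.* Collision-based optimal transport: Boltzmann dynamics and matrix-free coupling // arXiv:2412.16385.
7. *Conforti G., Lacker D., Pal S.* Projected Langevin dynamics and a gradient flow for entropic optimal transport // arXiv:2309.08598.
8. *Zheng Y.Y., Takayasu H., Takayasu M.* Glassy dynamics of metropolitan human mobility frozen near the gravitational equilibrium // arXiv:2609.29057.
9. *Grosskinsky S., Lovisolo A.A., Ueltschi D.* Lattice permutations and Poisson–Dirichlet distribution of cycle lengths // arXiv:1107.5215.
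10. *Betz V.* Random permutations of a regular lattice // arXiv:1309.2955.
11. *Horton J.D.* A polynomial-time algorithm to find the shortest cycle basis of a graph // SIAM J. Comput. 1987. V. 16.
12. *Csiszár I.* I-divergence geometry of probability distributions and minimization problems // Ann. Probab. 1975. V. 3.
13. *Bakry D., Barthe F., Cattiaux P., Guillin A.* A simple proof of the Poincaré inequality for a large class of probability measures // Electron. Commun. Probab. 2008. V. 13.
14. *Diaconis P., Saloff-Coste L.* Comparison theorems for reversible Markov chains // Ann. Appl. Probab. 1993. V. 3.
15. *Boudou A.-S., Caputo P., Dai Pra P., Posta G.* Spectral gap estimates for interacting particle systems via a Bochner-type identity // J. Funct. Anal. 2006. V. 232.
16. *Cycon H.L., Froese R.G., Kirsch W., Simon B.* Schrödinger operators. Springer, 1987.
17. *Salez J.* Cutoff for non-negatively curved Markov chains // J. Eur. Math. Soc. 2024. V. 26.
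18. *Hartvigsen D., Mardon R.* The all-pairs min cut problem and the minimum cycle basis problem on planar graphs // SIAM J. Discrete Math. 1994. V. 7.
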